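# Exact Finite-Dimensional Priors for Power Law Mixture Models: Three, Five and Seven Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random measures with $K$ i.i.d. jumps, such as the finite-dimensional gamma and BFRY processes, often replace completely random measures (CRMs) in mixture models. We ask whether the jump law can be chosen so that, for $N$ observations and all large $K$, this replacement causes no error at all. The largest such $N$ is 3 for the stable process (SP), 5 for the gamma process (GP) and 7 for the generalized gamma process (GGP), for all parameter values. The obstruction is a differential equation satisfied by the Laplace exponent. When the exponent satisfies no algebraic differential equation, as happens for a logarithmic transform of the stable-beta process, corrected BFRY processes are exact for every $N$. We also show that convergence of i.i.d. processes to the SP or GP is decided, up to scale, by the partition of four observations, and convergence to the GGP by that of eight. These numbers are optimal. Finally, no i.i.d. scheme converges to a Pitman–Yor process with both parameters nonzero.

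## 1 Introduction

Much of the computation in Bayesian nonparametrics is carried out with finite surrogates of infinite priors. The classical example is the symmetric Dirichlet vector, obtained by normalizing $K$ i.i.d. $\mathrm{Gamma}(\theta/K,1)$ jumps, which tends to the Dirichlet process [1, 2]. Lee, James and Choi [3] placed this example in the class of *i.i.d. finite-dimensional processes* $\mu_K=\sum_{k\le K}J_k\delta_{V_k}$. They called such a process *ideal* when its jumps are easy to simulate and have an explicit density, and they built ideal processes for the SP and GGP from BFRY variables. They also noted that many different jump laws lead to the same limit.

Later work has supplied general constructions and error bounds [4, 5]. For the finite Dirichlet process, the error is of order $1/K$ already for two observations [5]. Exact representations are available if the number of atoms is random and the weights are dependent [6]. To our knowledge, it has not been asked whether the freedom in the i.i.d. jump law can remove the error altogether. A mixture model with $N$ observations sees its prior only through a random partition of $N$ points. This gives finitely many constraints on an infinite-dimensional unknown, so one might expect a solution whenever $K$ is large.

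We show that this expectation is correct for CRMs whose Laplace exponent satisfies no algebraic differential equation, and wrong for the standard CRMs. For the SP, GP and GGP, ideal processes can be exact for 3, 5 and 7 observations respectively, and no i.i.d. scheme does better (Theorems 1 and 2).

The same mechanism gives a convergence criterion (Theorem 3), in the spirit of the fourth moment theorem of Nualart and Peccati [7]. Two earlier results are close to it. Lijoi, Prünster and Walker [8] proved that the generalized gamma family contains the only normalized CRMs of Gibbs type, a hypothesis about all sample sizes. We need only eight observations, and we cover all limits of i.i.d. processes. Fuchs, Joffe and Teugels [9] showed that two observations detect a stable limit when the jump law does not depend on $K$. We allow arbitrary dependence on $K$, and then exactly four are needed.

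Turning a distributional identity into a differential equation for a transform goes back to Lukacs [10]. The variational tools we use, including the normal form for differential polynomials, are classical [11, 12]. Rigidity at a fixed sample size has recently been found for the allelic partitions of $\Lambda$-coalescents [13].

## 2 Background

### 2.1 Completely random measures and partition probabilities

Let $H$ be a diffuse probability measure on a Polish space $\Omega$, and let $\mu\sim\mathrm{CRM}(\rho,H)$. Throughout, $\rho$ is a Lévy *density* with $\int\rho=\infty$ and $\int\min(1,s)\rho(s)ds<\infty$. The Laplace exponent $\psi(u)=\int(1-e^{-us})\rho(s)ds$ then increases from $0$ to $\infty$.

For $\lambda=(n_1,\dots,n_k)$ with $|\lambda|=\sum n_j$, let $p(\lambda)$ be the probability that $|\lambda|$ draws from $\mu/\mu(\Omega)$ form one specified partition with these block sizes. The values with $|\lambda|=N$ determine linearly those with $|\lambda|<N$. They lie in an affine space of dimension $\pi(N)-1$, where $\pi(N)$ counts the integer partitions of $N$.

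We regard functions of $u$ also as functions of $t=\log u$, and write $D=d/dt$. Put
$$a_n=(-1)^{n-1}u^n\psi^{(n)}(u)=\int (us)^ne^{-us}\rho(s)ds.$$
Then
$$D\psi=a_1,\qquad Da_n=na_n-a_{n+1},\qquad 0\le a_n\le n!\,\psi. \tag{1}$$

The monomial $a_\lambda=\prod_j a_{n_j}$ has *degree* $k$ and *weight* $|\lambda|$. The weight of a polynomial is the largest weight of its monomials, and a polynomial is *homogeneous* if its monomials have equal degree. For $Q$ without constant term, set $\langle Q\rangle=\int_{\mathbb R}e^{-\psi}Q(a)\,dt$. Pitman's formula [14, Corollary 6] reads
$$\langle a_\lambda\rangle=\Gamma(|\lambda|)\,p(\lambda). \tag{2}$$

### 2.2 Stable and related processes

Take $\rho(s)=\theta s^{-\alpha-1}e^{-\tau s}/\Gamma(1-\alpha)$ with $\theta>0$. This gives the SP when $0<\alpha<1$ and $\tau=0$, the GP when $\alpha=0$ and $\tau=1$, and the GGP when $0<\alpha<1$ and $\tau>0$. With $(x)_n$ the rising factorial, $a_n=\theta(1-\alpha)_{n-1}u^n(u+\tau)^{\alpha-n}$. Hence $p$ has the Gibbs form
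$$p(\lambda)=V_{|\lambda|,k}\prod_j(1-\alpha)_{n_j-1}, \tag{3}$$
and the following polynomials vanish identically for the respective processes:
$$Q_{\rm SP}=a_2-(1-\alpha)a_1,\qquad Q_{\rm GP}=a_1^2/\theta-a_2,\qquad Q_{\rm GGP}=(1-\alpha)a_1a_3-(2-\alpha)a_2^2. \tag{4}$$

Conversely, suppose one of them vanishes when $\psi$ is replaced by a nonconstant Bernstein function $f$. In each case the equation makes $(f')^{-1/(1-\alpha)}$ affine, so
$$f'(u)=(c_0+c_1u)^{\alpha-1},\qquad c_0,c_1\ge0. \tag{5}$$
In particular, $f$ is unbounded.

### 2.3 I.i.d. finite-dimensional processes

Let $\mu_K=\sum_{k\le K}J_k\delta_{V_k}$, where the $V_k$ are i.i.d. from $H$ and, independently, the $J_k>0$ are i.i.d. with a law that may depend on $K$. Write $p_K$ for its partition probabilities, and put
$$\varphi(u)=\mathbb E e^{-uJ},\qquad \psi_K=K(1-\varphi),\qquad \Psi=-K\log\varphi,\qquad A_n=K\,\mathbb E[(uJ)^ne^{-uJ}]/\varphi .$$
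The function $\psi_K$ is a *bounded* Bernstein function, and $\varphi A_n$ is the quantity $a_n$ formed from $\psi_K$. The function $\Psi$ is concave in $u$ and increases from $0$ to $\infty$. Therefore
$$D\Psi=A_1,\qquad DA_n=nA_n-A_{n+1}+A_1A_n/K,\qquad A_1\le\Psi,\qquad A_n\le n!\,\Psi e^{\Psi/K}. \tag{6}$$

Set $\langle Q\rangle_K=\int e^{-\Psi}Q(A)\,dt$. The identity $\Gamma(n)T^{-n}=\int u^ne^{-uT}dt$, with $T=\sum J_k$, gives for $k\le K$
$$\langle A_\lambda\rangle_K=z_k\,\Gamma(|\lambda|)\,p_K(\lambda),\qquad z_k=\prod_{i<k}\Big(1-\frac iK\Big)^{-1}=1+\frac{k(k-1)}{2K}+O(K^{-2}). \tag{7}$$

The Laplace functional computation in [3] shows that $\mu_K\to\mu$ in distribution if and only if $\psi_K\to\psi$ pointwise. We use two standard facts about Bernstein functions [15]. A sequence bounded at $u=1$ has a subsequence converging pointwise to a Bernstein function, and pointwise convergence implies locally uniform convergence of all derivatives on $(0,\infty)$.

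It follows that $\mu_K\to\mu$ implies $p_K\to p$. Indeed, Fatou's lemma gives $\liminf p_K(\lambda)\ge p(\lambda)$, and both sides sum to one over the set partitions of $|\lambda|$ points.

## 3 Main Contributions

### 3.1 A motivating example

Apply the Cauchy–Schwarz inequality to $A_1$ and $A_2$. By (7), every i.i.d. process with $K\ge2$ satisfies
$$3\,p_K(1,1)\,p_K(2,2)>2\,p_K(2,1)^2 .$$
The inequality is strict because $A_2=cA_1$ would make $\psi_K'$ a multiple of $u^{-c}$, which is not integrable on $(0,\infty)$.

For the SP we have $p(1,1)=\alpha$, $p(2,1)=\alpha(1-\alpha)/2$ and $p(2,2)=\alpha(1-\alpha)^2/6$, and these give equality. So no i.i.d. process reproduces four observations from the normalized SP.

### 3.2 Exact finite-dimensional processes

Call $\mu_K$ *$N$-exact* for $\mu$ if $p_K(\lambda)=p(\lambda)$ whenever $|\lambda|\le N$. This forces $K\ge N$. For every mixture kernel and every dataset of size at most $N$, the two priors then give the same marginal likelihood and the same posterior on clusterings.

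The *order* of $\mu$ is the supremum of those $N$ for which some sequence $\mu_K\to\mu$ is $N$-exact for all large $K$. Let $\mathcal P$ be the linear span of the functions $s\mapsto1-e^{-rs}$, $r>0$.

**Theorem 1.** *(Orders of the standard processes) For all parameter values:*

*(i) The SP has order 3, and no i.i.d. process is 4-exact for it.*

*(ii) The GP has order 5. For all sufficiently large $K$, no i.i.d. process with $K$ atoms is 6-exact for it. No i.i.d. process is 8-exact for it.*

*(iii) The GGP has order 7, and no i.i.d. process is 8-exact for it.*

*The orders are attained by ideal processes. Their jump density is proportional to $1+h_K$ times the BFRY density in (i), the $\mathrm{Gamma}(\theta/K,1)$ density in (ii), and the tilted BFRY density in (iii). Here $h_K\to0$ in a fixed subspace of $\mathcal P$, of dimension 2, 6 and 14 respectively.*

The proof uses three lemmas. The first is the obstruction.

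**Lemma 1.** *Let $Q$ be homogeneous of weight $w$, with $Q(a)\equiv0$. If $\mu_K$ is $2w$-exact, then $\psi_K$ satisfies the same equation.*

*Proof.* Let $d$ be the degree of $Q$. By (2) and (7), $\langle Q^2\rangle_K=z_{2d}\langle Q^2\rangle=0$. Hence $Q(A)\equiv0$, and so $Q(\varphi A)\equiv0$. $\square$

Now we turn to the construction. For $h\in\mathcal P$ with $\|h\|_\infty\le1/2$, let $\psi_h$ and $p_h$ belong to the Lévy density $(1+h)\rho$. Fix $\Phi_K$ with $\psi(\Phi_K)/K\to1$, and consider the jump density
$$g_{K,h}(s)=\frac{(1+h(s))(1-e^{-\Phi_Ks})\rho(s)}{\psi_h(\Phi_K)}. \tag{8}$$
For $h=0$ this is the BFRY construction of [3], in the general form given in [4]. For other $h$ it is a finite signed combination of exponential tilts of that density. It can be sampled by rejection, and its jumps can be marginalized as in [3].

The perturbation changes $\psi$ and $a_n$ linearly in $h$, by at most $\|h\|_\infty\psi$ and $\|h\|_\infty a_n$. Also $\int e^{-\psi/4}a_\lambda\,dt<\infty$, by (2) applied to $\rho/4$. So $p_h$ is smooth in $h$ on finite-dimensional subspaces, and we may differentiate under the integral. Call $\rho$ *$N$-regular* if the derivative of $h\mapsto(p_h(\lambda))_{|\lambda|=N}$ at $0$ has the maximal rank $\pi(N)-1$.

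**Lemma 2.** *If $\rho$ is $N$-regular, there are $h_K\to0$ in a subspace of $\mathcal P$ of dimension $\pi(N)-1$ such that the processes with jump densities $g_{K,h_K}$ converge to $\mu$ and are $N$-exact for all large $K$.*

*Proof.* Let $F(h)$ and $F_K(h)$ be the partition laws of $N$ observations under $(1+h)\rho$ and under (8). Restrict $h$ to a subspace on which $F'(0)$ is invertible.

Since $h\rho$ is integrable, $\psi_h(\Phi_K)/K\to1$ uniformly on a small ball. By dominated convergence, whenever $h_K\to h$ in this ball, the corresponding $\psi_K$ tend to $\psi_h$, and hence $F_K(h_K)\to F(h)$. Thus the continuous maps $F_K$ converge to $F$ uniformly on the ball.

For each small $\varepsilon$ and all large $K$, the map $h\mapsto h-F'(0)^{-1}(F_K(h)-F(0))$ therefore sends the closed $\varepsilon$-ball into itself. By Brouwer's theorem it has a fixed point, at which $F_K(h)=F(0)$. Now let $\varepsilon\to0$ slowly. $\square$

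To test regularity, put $b=a_1$ and let primes on $b$ denote $D$. By (1), we may use the variables $b^{(i)}$, of weight $i+1$, in place of the $a_n$. Call a monomial *reduced* if its highest derivative, possibly $b$ itself, occurs at least twice. There are $\pi(n)-\pi(n-1)$ reduced monomials of weight $n\ge2$. So those of weight at most $N$ span a space $\mathcal R_N$ of dimension $\pi(N)-1$. For $L\in\mathcal R_N$ define
$$P_i=\sum_{j\ge i}(b-D)^{j-i}\frac{\partial L}{\partial b^{(j)}},\qquad I_L=\sum_{i\ge0}b^{(i)}P_i-L. \tag{9}$$

**Lemma 3.** *If $L\in\mathcal R_N$ and $\langle L\rangle$ has zero derivative in every direction $h\in\mathcal P$, then $I_L\equiv0$ along $\psi$. Consequently, $\rho$ is $N$-regular if $I_L\not\equiv0$ for every nonzero $L\in\mathcal R_N$.*

*Proof.* The variation of $\psi$ is $\eta=\int(1-e^{-us})h\rho\,ds$, which is bounded together with each $D^j\eta$. The derivative of $\langle L\rangle$ is
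$$\int e^{-\psi}\Big(\sum_j\frac{\partial L}{\partial b^{(j)}}D^{j+1}\eta-L\eta\Big)dt=\int e^{-\psi}X\eta\,dt,\qquad X=(b-D)P_0-L.$$
The boundary terms vanish by (1), since no $P_i$ has a constant term.

By (2), $e^{-\psi}X$ is integrable. So the derivative equals $\int Gh\rho\,ds$, where $G(s)=\int(1-e^{-us})e^{-\psi}X\,dt$ is bounded and analytic. Taking $h=e^{-rs}(1-e^{-s})$ for all $r>0$ gives $G\rho=0$ almost everywhere. Hence $G\equiv0$, and $X\equiv0$ by uniqueness of Laplace transforms.

Next, $(b-D)P_i=P_{i-1}-\partial L/\partial b^{(i-1)}$ for $i\ge1$, which gives $(b-D)I_L=bX$. Thus $e^{-\psi}I_L$ is constant, and it tends to $0$ as $t\to-\infty$.

For the last claim, each $\langle L\rangle$ is a linear function of $(p(\lambda))_{|\lambda|=N}$. The hypothesis supplies $\pi(N)-1$ such functions with independent derivatives. $\square$

*Proof of Theorem 1.* The polynomials $Q_{\rm SP}$ and $Q_{\rm GGP}$ are homogeneous of weights 2 and 4, and $Q_{\rm GGP}$ with $\alpha=0$ vanishes for the GP. By Lemma 1, exactness for 4 or 8 observations respectively would put $\psi_K$ in the form (5). This is impossible because $\psi_K\le K$.

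Suppose a nonzero $L\in\mathcal R_N$ involves only $b$. Then $I_L=b\,\partial_bL-L$ is a nonzero polynomial in the nonconstant function $b$, so $I_L\not\equiv0$. Since $\mathcal R_3$ is spanned by $b^2$ and $b^3$, *every $\rho$ is 3-regular*. Lemma 2 now completes (i).

Supplement A shows that the GGP is 7-regular, which completes (iii). The GP needs a second-order construction, given in Supplement B. The obstruction at six observations is proved in Supplement C. $\square$

### 3.3 General completely random measures

**Theorem 2.** *(Orders of general CRMs) Every $\mu$ has order at least 3. Moreover:*

*(i) If $\psi$ satisfies no nontrivial polynomial equation $P(u,\psi,\psi',\dots,\psi^{(n)})=0$, the order is infinite. For each $N$, exactness is attained by densities of the form (8).*

*(ii) If $\psi'$ satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients, the order is finite.*

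*Proof.* The first claim follows from 3-regularity and Lemma 2.

For (i), let $b^{(i)}$ be the highest derivative in a nonzero $L\in\mathcal R_N$. The case $i=0$ was treated above. If $i\ge1$, the only term of $I_L$ containing $b^{(2i)}$ is
$$(-1)^i\,b\,\frac{\partial^2L}{\partial (b^{(i)})^2}\,b^{(2i)} .$$
This term is nonzero because the monomials of $L$ are reduced. So $I_L\equiv0$ would be a nontrivial algebraic differential equation for $\psi$. Lemmas 3 and 2 now apply.

Part (ii) is proved in Supplement D. $\square$

### 3.4 Convergence from four or eight observations

**Theorem 3.** *(Convergence criterion) Let $N_*=4$ if $\mu$ is an SP or a GP, and $N_*=8$ if $\mu$ is a GGP. For any i.i.d. processes $\mu_K$, along any sequence $K\to\infty$, the following are equivalent:*

*(a) $p_K(\lambda)\to p(\lambda)$ for all $|\lambda|=N_*$;*

*(b) $c_K\mu_K\to\mu$ for some constants $c_K>0$.*

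*In each case the equivalence fails if $N_*$ is replaced by $N_*-1$.*

The main difficulty is that the jumps may live on several widely separated scales. The next lemma shows that only one scale can produce more than one cluster.

**Lemma 4.** *Let $p$ be an exchangeable partition probability function of the form (3) with $p(1,1)>0$, and let $Q$ be a polynomial in (4) with the same $\alpha$. Suppose that $p_K(\lambda)\to p(\lambda)$ for $|\lambda|\le4$ and that $\langle Q^2\rangle_K\to0$. Then, along a subsequence and after rescaling the jumps, $\psi_K$ tends to a function $f$ of the form (5), possibly with $f(0+)>0$. With $b=uf'$ and $x=c_1u/(c_0+c_1u)$,*
$$\Gamma(n)V_{n,k}=W_{n,k}:=\int e^{-f}b^kx^{n-k}dt,\qquad 2\le k\le n\le4. \tag{10}$$

*Proof.* Let $\beta_K(y)$ be the value of $A_1$ at the point where $\Psi=y$. By (6) and (7), $0\le\beta_K(y)\le y$ and
$$z_k\Gamma(k)\,p_K(1^k)=\int_0^\infty e^{-y}\beta_K(y)^{k-1}dy. \tag{11}$$
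Since $p(1,1)>0$, there are $y_0$ and a subsequence along which $\beta_K(y_0)$ has a positive limit.

Rescale the jumps so that $\Psi=y_0$ at $u=1$. Along a further subsequence, $\psi_K$ and $\Psi$ tend to a Bernstein function $f$ with $f'(1)>0$. By Fatou's lemma, $Q$ vanishes along $f$. So $f$ has the form (5) and is unbounded.

Put $\kappa=f(0+)$. For $y>\kappa$, $\beta_K(y)$ tends to the value of $b$ at the point where $f=y$.

For $0<y<\kappa$ we claim that $\beta_K(y)\to0$. The point $u_K$ at which $\Psi=y$ tends to $0$. If the claim failed, the argument just given would produce an unbounded subsequential limit of $v\mapsto\Psi(u_Kv)$. But for each fixed $v$, eventually $\Psi(u_Kv)\le y_0$. This proves the claim.

Dominated convergence in (11) now gives (10) for $n=k$. Integrating $D(e^{-f}b^kx^{n-k})$ over $\mathbb R$ gives
$$nW_{n,k}=(n-k\alpha)W_{n+1,k}+W_{n+1,k+1}.$$
Consistency of $p$ gives the same recursion for $\Gamma(n)V_{n,k}$. Induction on $n-k$ completes the proof. $\square$

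*Proof of Theorem 3.* Rescaling does not change $p_K$, so (b) implies (a).

Assume (a), and let $Q$ be the polynomial in (4) that belongs to $\mu$. Since $Q^2$ has weight $N_*$, we have $\langle Q^2\rangle_K\to\langle Q^2\rangle=0$. Apply Lemma 4.

The ratio $W_{3,2}/W_{2,2}$ is the mean of $x$ under the probability measure proportional to $e^{-f}b^2dt$. It equals $1$ if $c_0=0$, and $0$ if $c_1=0$. Otherwise, rescale so that $f'=c(1+u)^{\alpha-1}$. The ratio then lies in $(0,1)$. It decreases strictly in $c$, because its derivative is minus the covariance of the strictly increasing functions $x$ and $\int_0^u(1+v)^{\alpha-1}dv$.

By (10), this ratio is the same for $f$ and for $\psi$. So $f-f(0+)$ is a rescaling of $\psi$, and $W_{2,2}=p(1,1)$ then forces $f(0+)=0$. Choose $c_K$ so that the rescaled $\Psi$ equals $\psi$ at $u=1$. We have shown that every subsequence has a further subsequence along which $\psi_K\to\psi$. This proves (b).

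For sharpness, recall that $\rho$ is $(N_*-1)$-regular. The implicit function theorem, with one extra direction in $\mathcal P$, gives a small $h\ne0$ with $p_h(\lambda)=p(\lambda)$ for $|\lambda|=N_*-1$. The processes (8) with this fixed $h$ converge to the CRM with Lévy density $(1+h)\rho$.

This CRM is not a rescaling of $\mu$. Rescaling by $c$ multiplies $\rho$ by $c^\alpha e^{\tau s(1-1/c)}$. Unless $c=1$, this factor cannot both equal $1$ at $s=0$ and stay in $[1/2,3/2]$. By convergence of types, (b) fails. $\square$

## 4 Applications

### 4.1 The stable-beta process

The stable-beta process [16] has Lévy density proportional to $w^{-\alpha-1}(1-w)^{c+\alpha-1}$ on $(0,1)$, where $0<\alpha<1$ and $c>-\alpha$.

**Corollary 1.** *The stable-beta process has finite order. The CRM obtained from it by replacing each jump $w$ with $-\log(1-w)$ has infinite order.*

*Proof.* In the first case, $\psi'$ is a confluent hypergeometric function, so Theorem 2(ii) applies.

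In the second case, a beta integral shows that $\psi$ is a nonconstant affine function of $y(u)=\Gamma(u+c+\alpha)/\Gamma(u+c)$. We use the following result of Hardouin and Singer [17, Corollary 3.4]. If a nonzero meromorphic function satisfies $y(u+1)=q(u)y(u)$ with $q$ rational, it can be differentially algebraic only if $q(u)=Cg(u+1)/g(u)$ for a constant $C$ and a rational $g$. Here $q=(u+c+\alpha)/(u+c)$. This is not of that form, because its zero and its pole do not differ by an integer. So Theorem 2(i) applies. $\square$

The transformed Lévy density behaves like $s^{-\alpha-1}$ at zero, so power law behavior is compatible with exactness at every sample size. Differentially algebraic functions form a vector space. Hence adding any positive multiple of this density, however small, to that of an SP, GP or GGP makes the order infinite.

### 4.2 The Pitman–Yor process

The Pitman–Yor process [18] has the form (3) with $V_{n,k}=\prod_{i=1}^{k-1}(\theta+i\alpha)/(\theta+1)_{n-1}$. It has finite-dimensional approximations [19]. The next result shows that none can be obtained by normalizing i.i.d. jumps.

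**Corollary 2.** *Let $0<\alpha<1$ and $\theta>-\alpha$, with $\theta\ne0$. There is $\varepsilon>0$ such that, for all large $K$ and every jump law, the partition of eight observations from $\mu_K$ is at total variation distance at least $\varepsilon$ from the Pitman–Yor partition.*

*Proof.* Otherwise $p_K(\lambda)\to p(\lambda)$ for $|\lambda|\le8$ along some sequence $K\to\infty$. Every monomial of $Q_{\rm GGP}^2$ has weight 8 and degree 4, so (3) gives $\langle Q_{\rm GGP}^2\rangle_K\to0$. Lemma 4 applies, and $c_1>0$ because $V_{3,2}>0$.

The product form of $V_{n,k}$ gives $W_{3,2}W_{4,3}=W_{4,2}W_{3,3}$. This says that $x$ and $b/x=(c_0+c_1u)^\alpha/c_1$ are uncorrelated under the probability measure proportional to $e^{-f}b^2x\,dt$. The second function is strictly increasing, and so is the first unless $c_0=0$. Hence $x\equiv1$. Then $1=W_{3,2}/W_{2,2}=2/(\theta+2)$, which contradicts $\theta\ne0$. $\square$

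## 5 Conclusion

We determined how many observations an i.i.d. finite-dimensional process can reproduce without error for the SP, GP and GGP, and how many observations decide convergence to each. We also exhibited power law CRMs for which corrected BFRY processes are exact at any prescribed sample size.

Three points remain open. Our constructions give no explicit bound on the required $K$. For the GP, we have not excluded exactness for six or seven observations at finitely many values of $K$. Finally, Theorem 2 does not decide the case of exponents that satisfy only nonlinear differential equations.

# Supplementary Material

## A Proof that the GGP is 7-regular

A general element of $\mathcal R_7$ is
$$L=\sum_{k=2}^7\frac{G_k}{k-1}b^k+\sum_{k=2}^5B_kb^{k-2}b'^2+\sum_{k=3}^4C_kb^{k-3}b'^3+\sum_{k=2}^3E_kb^{k-2}b''^2 .$$
By Lemma 3, it suffices to show that $I_L\equiv0$ implies $L=0$.

The function $m=b'/b=1-(1-\alpha)u/(u+\tau)$ decreases from $1$ to $\alpha$. For some $c>0$,
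$$b=c(1-m)(m-\alpha)^{-\alpha},\qquad T:=Dm=\frac{(m-1)(m-\alpha)}{1-\alpha}.$$
Define
$$S=m^2+T,\qquad S_k=(k-1)mS+DS,\qquad U_k=(k-1)S^2+2(k-2)mS_k+2DS_k .$$
For $k=2,3$, these are polynomials in $m$ of degrees 2, 3 and 4, with positive leading coefficients. Substituting $b'=bm$ and $b''=bS$ in (9) gives $I_L=\sum_{k=2}^7b^kr_k(m)$, where
$$\begin{aligned}
r_2&=G_2-B_2(m^2+2T)+E_2U_2,\\
r_3&=G_3+2B_2m-B_3(2m^2+2T)-C_3(4m^3+6mT)-4E_2S_2+E_3U_3,\\
r_4&=G_4+2B_3m-B_4(3m^2+2T)+3C_3m^2-C_4(6m^3+6mT)+2E_2S-4E_3S_3,\\
r_5&=G_5+2B_4m-B_5(4m^2+2T)+3C_4m^2+2E_3S,\\
r_6&=G_6+2B_5m,\qquad r_7=G_7 .
\end{aligned}$$
In $r_k$, the coefficients with index $k$ multiply polynomials of distinct degrees. So if all the $r_k$ vanish, then $L=0$ by induction on $k$.

Assume $I_L\equiv0$. Letting $m\to\alpha$ gives $G_7=0$. Analytic continuation around $m=\alpha$ multiplies $b^k$ by $e^{-2\pi ik\alpha}$. Hence $\sum b^kr_k$ vanishes separately over each class of indices with the same value of $k\alpha$ modulo 1.

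We need one more fact about $r_2$. By (9),
$$b^2r_2=G_2b^2+B_2(b'^2-2bb'')+E_2(b''^2-2b'b'''+2bb^{(4)}),$$
so $D(b^2r_2)=2b\,(G_2D-B_2D^3+E_2D^5)b$. In the Taylor series of $b$ at $u=0$, every $u^j$ with $j\ge1$ has a nonzero coefficient. Therefore
$$r_2=O(u^i)\ \text{ as }u\to0\quad\Longrightarrow\quad G_2-B_2j^2+E_2j^4=0\ \text{ for }1\le j\le i. \tag{12}$$

**The case $\alpha\ne1/2$.** Indices in the same class differ by at least 3, so $r_2=O(b^3)=O(u^3)$. By (12), $G_2=B_2=E_2=0$.

Among the indices $3,\dots,6$, only 3 and 6 can share a class. So $r_4=r_5=0$ and $r_3+b^3r_6=0$. As $m\to\infty$, we have $|b^3r_6|=O(m^{4-3\alpha})$, so $E_3=0$. Then $r_4=0$ gives $C_4=0$, and $r_5=0$ gives $B_5=0$. Now $r_6$ is constant, and letting $m\to\alpha$ shows that it is zero. Hence $r_3=0$ as well, and $L=0$.

**The case $\alpha=1/2$.** Put $w=2m-1$. For some $\gamma>0$,
$$b^2=\frac{\gamma(1-w)^2}{w},\qquad T=\frac{w^2-w}2,\qquad S=\frac{3w^2+1}4,\qquad S_2=\frac{15w^3-9w^2+w+1}8 .$$
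The two classes give
$$r_3+b^2r_5=0, \tag{13}$$
$$r_2+b^2r_4+b^4r_6=0. \tag{14}$$
By (13), $r_3$ has degree at most 3, so $E_3=0$. The poles at $w=0$ force $r_5$ and $r_6$ to vanish there. By (14), $r_2=O(u^2)$. Writing $E=E_2$, (12) then gives $B_2=5E$ and $G_2=4E$. Thus
$$\begin{aligned}
r_2&=\tfrac9{16}E(1-w)^2(21w^2+14w+5),\\
r_3&=\text{const}+\tfrac92Ew-\tfrac32(B_3+C_3-3E)w^2-(2C_3+\tfrac{15}2E)w^3,\\
r_4&=\text{const}+\tfrac14(4B_3-2B_4+6C_3-3C_4)w+\tfrac14(3C_3-7B_4-9C_4+6E)w^2-\tfrac94C_4w^3,\\
r_5&=(B_4-B_5+\tfrac32C_4)w+(\tfrac34C_4-2B_5)w^2,\qquad r_6=B_5w .
\end{aligned}$$
With $\varepsilon=E/\gamma$, equation (14) becomes
$$r_4+\gamma B_5(1-w)^2+\tfrac9{16}\varepsilon\,w(21w^2+14w+5)=0. \tag{15}$$

The coefficient of $w^3$ in (15) gives $C_4=\frac{21}4\varepsilon$. The coefficient of $w$ in (13) gives $\frac92\varepsilon=2B_4+\frac94C_4$, so $B_4=-\frac{117}{32}\varepsilon$. By (13), the derivative of $r_3$ vanishes at $w=1$, which says that $B_3+3C_3+3E=0$. Adding the coefficient of $w$ in (15) to twice that of $w^2$, we get
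$$0=(B_3+3C_3+3E)-4B_4-\tfrac{21}4C_4+\tfrac{297}{16}\varepsilon=\tfrac{45}8\varepsilon .$$
Hence $E=B_2=B_4=C_4=0$.

The coefficient of $w^3$ in (13) now gives $C_3=-\gamma B_5$, while that of $w^2$ in (15) gives $\frac34C_3=-\gamma B_5$. So $B_5=C_3=B_3=0$. What remains is $\sum G_kb^k\equiv0$, and therefore $L=0$. $\square$

## B Construction of 5-exact processes for the GP

Put $\delta=1/K$ and $x=u/(1+u)$. For the GP, $a_n=\theta(n-1)!\,x^n$ and $e^{-\psi}dt=x^{-1}(1-x)^{\theta-1}dx$.

For $h=\sum_jc_j(1-e^{-r_js})$ with fixed $r_j$, take the jump density proportional to $(1+h(s))s^{\theta\delta-1}e^{-s}$. Then
$$\Psi=\psi-\frac1\delta\log\frac{\Xi(x)}{\Xi(0)},\qquad \Xi(x)=1+\sum_jc_j\big[1-(1+r_j(1-x))^{-\theta\delta}\big].$$
The difference $\Psi-\psi$ is jointly analytic in $x\in[0,1]$ and in $(c,\delta)$ near $0$. At $\delta=0$ it equals $\psi_h-\psi$. Since $D=x(1-x)\partial_x$, (6) shows that each $A_n$ is $x$ times such an analytic function. By (7), $p_K(\lambda)$ therefore extends to an analytic function of $(c,\delta)$ near $0$, equal to $p_h(\lambda)$ at $\delta=0$.

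Write $Q=Q_{\rm GP}$. By (2), the six quantities $\langle b^k\rangle$ for $2\le k\le5$ and $\langle b^jQ^2\rangle$ for $j=0,1$ are linear forms in $(p(\lambda))_{|\lambda|=5}$. Apply these forms to $p_K-p$, and call the results $F_k(h,\delta)$ and $Y_j(h,\delta)$.

**Expansions.** We have $F_k=\ell_k(h)+O(|c|^2+\delta)$, with $\ell_k$ linear. The four forms $\ell_k$ are independent on $\mathcal P$, by Lemma 3 applied to polynomials in $b$ alone.

With $x_j=u/(1+u+r_j)$, the variations of $a_1$ and $a_2$ are $\theta\sum c_j(x-x_j)$ and $\theta\sum c_j(x^2-x_j^2)$. So the first variation of $Q$ is
$$\theta\sum_jc_j(x-x_j)^2=\theta x^2\zeta_h,\qquad \zeta_h=\sum_j\frac{c_jr_j^2}{(1+u+r_j)^2}.$$
At $h=0$ the weights are Dirichlet, with $p_K(\lambda)=z_k^{-1}\theta^k\prod_i(1+\theta\delta)_{n_i-1}/(\theta)_{|\lambda|}$. With $\mathrm B$ the beta function, this gives
$$Y_j(0,\delta)=\theta^{2+j}\mathrm B(4+j,\theta)\Big[\frac1{z_{4+j}}-\frac{2(1+\theta\delta)}{z_{3+j}}+\frac{(1+\theta\delta)^2}{z_{2+j}}\Big].$$
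The bracket is $-\delta+O(\delta^2)$. Let $\nu$ be the $\mathrm{Beta}(4,\theta)$ law for $x$. Altogether,
$$Y_j(h,\delta)=\theta^{2+j}\mathrm B(4,\theta)\int x^j(\zeta_h^2-\delta)\,d\nu+O(|c|^3+\delta|c|+\delta^2). \tag{16}$$

**Solving the leading order.** The functions $\zeta_h$ are dense in $L^2(\nu)$, by uniqueness of Stieltjes transforms. Let $\mathcal K=\bigcap_k\ker\ell_k$. The closure of $\{\zeta_h:h\in\mathcal K\}$ has codimension at most 4. So it contains a nonzero function supported to the left of the mean $x_0$ of $\nu$, and another supported to the right.

It follows that $q(h)=\int(x-x_0)\zeta_h^2\,d\nu$ is indefinite on some plane in $\mathcal K$. Choose $g_0$ in this plane with $q(g_0)=0$ and $\int\zeta_{g_0}^2d\nu=1$. On the plane, the differential of $q$ at $g_0$ is nonzero and annihilates $g_0$. The differential of $\int\zeta_h^2d\nu$ does not annihilate $g_0$. So these two differentials are independent.

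**Conclusion.** Enlarge the plane by four directions on which the $\ell_k$ are independent. On the resulting six-dimensional space, consider
$$(g,\varepsilon)\mapsto\big(\varepsilon^{-1}F_k(\varepsilon g,\varepsilon^2),\ \varepsilon^{-2}Y_j(\varepsilon g,\varepsilon^2)\big)_{k,j}.$$
By (16), this map extends analytically to $\varepsilon=0$ and vanishes at $(g_0,0)$. Its Jacobian in $g$ at that point is block triangular and invertible. The implicit function theorem gives a zero $g(\varepsilon)$ for each small $\varepsilon$.

Take $h_K=K^{-1/2}g(K^{-1/2})$. For large $K$ the Jacobian is still invertible, so the six linear forms are independent on the affine space of partition laws. That space has dimension $\pi(5)-1=6$. Hence $p_K(\lambda)=p(\lambda)$ for $|\lambda|=5$. Finally $\Psi\to\psi$, so $\mu_K\to\mu$. $\square$

## C Proof that 6-exactness fails for the GP at large $K$

Suppose that $\mu_K$ is 6-exact along a sequence $K\to\infty$. By the implication (a)$\Rightarrow$(b) of Theorem 3, we may rescale so that $\Psi\to\psi$ and $A_1\to\theta x$ locally uniformly in $t$, where $x=u/(1+u)$. In this section, arguments of functions are values of $t$. Put
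$$\Delta=\frac{A_1^2}\theta-A_2,\qquad R=A_3-\frac{4A_1A_2}\theta+\frac{2A_1^3}{\theta^2}+\frac1K\Big(\frac{2A_1^3}\theta-A_1A_2\Big).$$
By (6),
$$DA_1=A_1(1-A_1/\theta)+\Delta+A_1^2/K,\qquad D\Delta=2(1-A_1/\theta)\Delta+R. \tag{17}$$

Exactness means that $\langle A_\lambda\rangle_K=z_k\langle a_\lambda\rangle$ for $|\lambda|\le6$. The square of the first three terms of $R$ thus contributes $4\theta^2\mathrm B(6,\theta)(z_2-4z_3+6z_4-4z_5+z_6)$, which is $O(K^{-2})$ by (7). First and second differences of $z_k$ give the other estimates in
$$\langle R^2\rangle_K=O(K^{-2}),\quad \langle A_1\Delta\rangle_K=O(K^{-1}),\quad \langle\Delta^2\rangle_K=O(K^{-1}),\quad K\langle A_1\Delta^2\rangle_K\to\theta^3\mathrm B(5,\theta). \tag{18}$$
We will show that $K\langle A_1\Delta^2\rangle_K\to0$, which contradicts the last of these.

**Compact intervals.** By (18), $\sqrt KR\to0$ in $L^2_{\rm loc}(dt)$. Solving the second equation in (17) gives, locally uniformly,
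$$\sqrt K\Delta(t)=\sqrt K\Delta(0)\,(4x^2+o(1))+o(1).$$
By (18), $\sqrt K\Delta(0)$ is bounded. So along a subsequence, $\sqrt K\Delta\to cx^2$ locally uniformly.

By Cauchy–Schwarz, the contribution of $|t|>t_1$ to $\sqrt K\langle A_1\Delta\rangle_K$ is at most a constant times $(1-e^{-\Psi(-t_1)}+e^{-\Psi(t_1)})^{1/2}$. Letting $K\to\infty$ and then $t_1\to\infty$, we get $\sqrt K\langle A_1\Delta\rangle_K\to c\,\theta\,\mathrm B(3,\theta)$. Now (18) forces $c=0$.

**The left tail.** For $t<-t_1$ we have $A_1\le\Psi(-t_1)$, and $K\langle\Delta^2\rangle_K$ is bounded. Together with the previous step, this gives $K\int_{-\infty}^{t_0}e^{-\Psi}A_1\Delta^2dt\to0$ for every fixed $t_0$.

**The right tail.** Fix $\eta\in(0,1/2)$ with $8\eta\le\theta(1-\eta)$, and fix $t_0$ with $x(t_0)>1-\eta/2$. Let $t_*\le\infty$ be the first time after $t_0$ at which $|A_1/\theta-1|=\eta$.

Put $Z=e^{-\Psi/2}\Delta$. By (17), $DZ=-\sigma Z+e^{-\Psi/2}R$, where $\sigma=A_1/2-2(1-A_1/\theta)$. Between $t_0$ and $t_*$ we have $\sigma\ge A_1/4\ge\theta/8$. On that interval, therefore,
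$$|Z(t)|\le|Z(t_0)|\,e^{-(\Psi(t)-\Psi(t_0))/4}+\int_{t_0}^te^{-\theta(t-v)/8}e^{-\Psi(v)/2}|R(v)|\,dv. \tag{19}$$
Here $Z(t_0)=o(K^{-1/2})$. By Young's inequality and (18), the integral is $O(K^{-1})$ both uniformly and in $L^2(dt)$. Hence $\int_{t_0}^{t_*}A_1Z^2dt=o(K^{-1})$.

It remains to treat $t>t_*$ when $t_*<\infty$. At $t_*$, the derivative $DA_1$ is zero or has the sign of $A_1-\theta$. The first equation in (17) then gives $|\Delta(t_*)|\ge\theta\eta/2$ for large $K$. With $y_*=\Psi(t_*)$, (19) yields
$$e^{-y_*/2}\le C\big(K^{-1/2}e^{-y_*/4}+K^{-1}\big),$$
so $e^{-y_*}=O(K^{-2})$. By (6), $|\Delta|\le Ce^{\Psi/8}$ for $K\ge16$. Therefore
$$\int_{t_*}^\infty e^{-\Psi}A_1\Delta^2dt\le C^2\int_{y_*}^\infty e^{-3y/4}dy=O(K^{-3/2}).$$
Adding the three ranges gives $K\langle A_1\Delta^2\rangle_K\to0$, the desired contradiction. $\square$

## D Proof of Theorem 2(ii)

The hypothesis gives real constants $c_{nj}$, not all zero, such that $\Lambda(t,v)=\sum c_{nj}a_n(t)v^j$ vanishes at $v=e^t$. Choose such a relation with the smallest degree $d$ in $v$. The expression $\tilde\Lambda=(\partial_t+v\partial_v)\Lambda$ is also linear in the $a_n$ and vanishes at $v=e^t$.

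Suppose that $\mu_K\to\mu$ and that $\mu_K$ is $N$-exact for large $K$. Let $\Lambda_K$ and $\tilde\Lambda_K$ be the same expressions formed from $\psi_K$. We claim that, if $N$ exceeds a bound depending only on $\Lambda$, then
$$\Lambda_K(t,c_Ke^t)\equiv0\quad\text{for some constants }c_K\to1. \tag{20}$$

For $d=0$, this is Lemma 1. Let $d\ge1$. By minimality, neither the leading coefficient of $\Lambda$ nor $\partial_v\Lambda(t,e^t)$ vanishes identically. By analyticity, there is a compact interval on which both are nonzero and the Sylvester matrix of $\Lambda$ and $\tilde\Lambda$ has its maximal rank, say $2d-g$. On this interval, their greatest common divisor has degree $g$ and has the root $e^t$.

The minors of size $2d-g+1$ are homogeneous polynomials in the $a_n$ that vanish identically. For large $N$, Lemma 1 shows that they also vanish for $\psi_K$. So at each $t$ in the interval, $\Lambda_K$ and $\tilde\Lambda_K$ have a monic common factor of degree $g$.

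The roots of $\Lambda_K$ converge uniformly to those of $\Lambda$. Any limit of these common factors divides both $\Lambda$ and $\tilde\Lambda$, so it is their greatest common divisor. Since $e^t$ is a simple root of $\Lambda$, the polynomial $\Lambda_K$ has a unique root $v_K(t)$ near $e^t$, which is real and smooth in $t$. By compactness, for large $K$ this is also a root of $\tilde\Lambda_K$ throughout the interval.

Differentiate $\Lambda_K(t,v_K(t))=0$ and compare with $\tilde\Lambda_K(t,v_K(t))=0$. This gives $Dv_K=v_K$, so $v_K=c_Ke^t$ with $c_K\to1$. Analyticity extends the identity to all $t$, which proves (20).

By (20), the bounded functions $u\mapsto\psi_K(u/c_K)$ all solve one fixed linear differential equation. Its bounded analytic solutions on $(0,\infty)$ form a finite-dimensional vector space, which is closed under pointwise limits. But these functions converge to $\psi$, which is unbounded. This contradiction shows that the order is finite. $\square$
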